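# Exponential families with affine gradient representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistical model is g-flat if the gradient maps of convex functions that carry its members to the standard normal distribution form a convex set. We determine which g-flat models are exponential families. The sample space is assumed open and convex, the maps locally Lipschitz, and the densities locally bounded away from zero. Up to rotation, every such family is an open part of an independent product of shift models, conic models and normal models given by Jordan algebras. For continuously differentiable maps on the whole space we prove more: if some sample has a continuous sufficient statistic of dimension less than its size, then one fixed transformation makes every member of the model normal. The proof uses a Liouville theorem for two Hessians with constant relative eigenvalues.

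Keywords: exponential family, g-flat model, Jordan algebra, Liouville theorem, statistical curvature, sufficient statistic.

## 1 Introduction

We begin with a real random variable $X$ and a smooth increasing bijection $g_0$ of $\mathbb R$ with $g_0'>0$. Suppose that $g_0(X)+\theta h(X)$ is standard normal. The log-likelihood is then a quadratic polynomial in $\theta$ plus

$$\log\bigl(1+\theta\,h'(x)/g_0'(x)\bigr).$$

The singularity of this term moves with $x$ unless $h'/g_0'$ is constant. Hence the model lies in an exponential family only if $h=ag_0+b$, in which case $g_0(X)$ is normal for every $\theta$.

In dimension $m$, increasing functions are replaced by gradients of convex functions. Every density is carried to the standard normal density by an essentially unique map of this kind (Brenier 1991, McCann 1995). Sei (2006) called a model *g-flat* when this map is affine in the parameter. A g-flat model has a concave log-likelihood and needs no normalizing constant. An exponential family, or *e-flat* model, has a different merit: its data can be compressed without loss of information. Sei compared the two classes and evaluated the information loss of several g-flat models. We ask which models belong to both classes.

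The argument above now gives much less. The ratio $h'/g_0'$ becomes a matrix, and the singularities of the log-likelihood show only its eigenvalues. The eigenvectors might still turn with $x$.

We give two results. Theorem 8 and Corollary 9 list all models that are both g-flat and e-flat, for locally bi-Lipschitz maps on any open convex sample space. They split into independent blocks, and a block that is not normal has at most one parameter besides shifts of its gradient map. Theorem 13 concerns continuously differentiable maps with positive densities on $\mathbb R^m$. It lists all g-flat models that have a continuous sufficient statistic of dimension less than the sample size. It rests on Theorem 12: if $\psi,f\in C^2(\mathbb R^m)$, the Hessian $\nabla^2\psi$ is positive definite, and $(\nabla^2\psi)^{-1}\nabla^2f$ has constant eigenvalues, then this matrix is itself constant.

Some earlier work should be mentioned. Sei (2010) studied a Fourier model on the cube with a uniform reference density. He proved that its statistical curvature (Efron 1975) at the uniform density is positive and at most that of a competing mixture model. We know of no earlier classification. Jordan algebras appear in normal models in Seely (1971) and in Jensen (1988), who characterized the hypotheses that are linear in both the covariance and its inverse. There normality is assumed, whereas here it has to be derived. That data reduction forces an exponential form is the Darmois–Koopman–Pitman principle (see Barndorff-Nielsen & Pedersen 1968); the new part of Theorem 13 is the description of the models.

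For quadratic $\psi$, Theorem 12 follows from the classical Liouville theorem. Its closest relative is the classification by Ge & Ma (2012) of complete hypersurfaces with constant anisotropic principal curvatures. Their reference hypersurface is compact, and at most two distinct curvatures occur. In Theorem 12 all $m$ eigenvalues may differ.

Section 2 contains definitions and preliminary lemmas. Exponential families are classified in Section 3. Section 4 treats sufficient statistics and gives examples, and Section 5 is a short discussion. A lemma on matrices is proved in the Appendix.

## 2 The order of a g-flat model

### 2.1 Definitions

Let $\Omega\subset\mathbb R^m$ be open and convex, and let $\phi$ be the standard normal density on $\mathbb R^m$. The Jacobian matrices of maps $g,g_0,h,\dots$ are written $G,G_0,H,\dots$.

Let $\mathscr G(\Omega)$ be the set of locally Lipschitz maps $g=\nabla\psi$ such that $\psi$ is convex on $\Omega$, $g(\Omega)=\mathbb R^m$, and $\det G$ is locally bounded away from zero. Such a map is strongly monotone on compact subsets of $\Omega$, so it is a locally bi-Lipschitz homeomorphism. It is the gradient representation of the density

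$$p[g](x)=\phi(g(x))\det G(x).$$

**Definition 1** (g-flat model). A *g-flat model* is a set $\{p[g]\mid g\in\mathscr G\}$, where $\mathscr G\subset\mathscr G(\Omega)$ is convex and finite-dimensional. We discard boundary points, so that $\mathscr G$ is open in its affine hull $\mathscr A$. The model is *smooth* if its maps are continuously differentiable. □

Throughout we fix $g_0\in\mathscr G$ and write $\mathscr A=g_0+V$ and $d=\dim V$.

**Definition 2** (order). The *order* of the model is the least $k$ for which there is a representation

$$p[g](x)=c(x)\exp\Bigl(\sum_{a=1}^k\eta^a(g)t_a(x)-\kappa(g)\Bigr)\quad\text{a.e.},\qquad g\in\mathscr G.$$

It is infinite if there is none. The model is *e-flat* if its order is $d$. □

Thus an e-flat model is an open subset of an exponential family, and a model of finite order is a possibly curved exponential family. Let $\mathcal L$ be the linear span of $1$ and the functions $\log(p[g]/p[g_0])$, modulo null sets. The order equals $\dim\mathcal L-1$.

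### 2.2 Basic lemmas

**Lemma 3.** Let $g\in\mathscr G(\Omega)$ and $h=\nabla f$ with $f\in C^1(\Omega)$. If $g^\top h$ is constant, then $h=0$.

*Proof.* The map $g$ has a unique zero $\bar x$, so the constant is $0$. Hence $f$ is constant along each solution of $\dot x=-g(x)$. By monotonicity the speed $|g(x(t))|$ does not increase, so the solution stays in a compact subset of $\Omega$. By strong monotonicity it converges to $\bar x$. Therefore $f\equiv f(\bar x)$. □

For $h\in V$ the matrix $G_0^{-1}H$ is diagonalizable, with real eigenvalues $\mu_1(x)\le\dots\le\mu_m(x)$. For small $|s|$ we have

$$\ell_s:=\log\frac{p[g_0+sh]}{p[g_0]}=-s\,g_0^\top h-\frac{s^2}{2}|h|^2+\sum_{j=1}^m\log(1+s\mu_j), \tag{1}$$

and therefore

$$\partial_s^3\ell_s=2\sum_{j:\,\mu_j\ne0}(s+1/\mu_j)^{-3}. \tag{2}$$

**Lemma 4.** Assume that the order is finite, and let $h\in V$. Then there is a finite set $\Lambda\subset\mathbb R\setminus\{0\}$ that contains all nonzero $\mu_j(x)$ for a.e. $x$. The functions $g_0^\top h$ and $|h|^2$ belong to $\mathcal L$, and so does the multiplicity $n_\lambda(x)$ of each $\lambda\in\Lambda$.

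*Proof.* Let $(t_a)$ be a basis of $\mathcal L$. Outside one null set, $\ell_s(x)=\sum_a c^a(s)t_a(x)$ for all small rational $s$. Hence the continuous functions $s\mapsto\ell_s(x)$ span a finite-dimensional space, and so do the rational functions (2). Such a space has finitely many poles. This gives $\Lambda$.

The last term of (1) is now $\sum_\lambda n_\lambda\log(1+s\lambda)$. The functions $s$, $s^2$ and $\log(1+s\lambda)$, $\lambda\in\Lambda$, are linearly independent. So each of their coefficients in (1) is a linear combination of finitely many $\ell_s$. □

We call the model *isospectral* if the $\mu_j$ are a.e. constant for every $h\in V$. Equivalently, there is a polynomial $D$ on $\mathscr A$ such that, outside one null set,

$$\det G(x)=D(g)\det G_0(x)\qquad\text{for all }g\in\mathscr A. \tag{3}$$

**Corollary 5.** The order is at least $d$. If the model is e-flat, then it is isospectral and $\mathcal L=\mathbb R+g_0^\top V$.

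*Proof.* If the order is finite, then $\mathbb R+g_0^\top V\subset\mathcal L$ by Lemma 4. This subspace has dimension $d+1$ by Lemma 3. In the e-flat case it is all of $\mathcal L$. Each integer-valued function $n_\lambda$ then agrees a.e. with a continuous function, and so is a.e. constant. □

**Remark 6.** A g-flat model with $d\ge1$ never lies in a finite-dimensional mixture family. Otherwise the functions $s\mapsto e^{\ell_s(x)}$ would span a finite-dimensional space, as in Lemma 4. They are nonzero polynomials times $\exp(-s\,g_0^\top h-s^2|h|^2/2)$, and such products with distinct exponents are linearly independent. The continuous function $g_0^\top h$ would take finitely many values, and Lemma 3 would give $h=0$. □

The next lemma will identify the normal part of a model.

**Lemma 7.** Let $g=\nabla\psi\in\mathscr G(\Omega)$, and let $E$ be the space of vectors $u$ for which $G(x)u$ is a.e. constant. Let $K,K'$ be constant matrices such that $GK$ and $GK'$ are a.e. symmetric. Then $KE\subset E$, and the range of $KK'-K'K$ lies in $E$.

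*Proof.* Put $C(u,v,w)=\partial_u\partial_v\partial_w\psi$ in the sense of distributions, so that $E=\{u\mid C(u,\cdot,\cdot)=0\}$. Symmetry of $GK$ gives $C(Ku,v,w)=C(u,Kv,w)$, which proves the first claim. Since $C$ is symmetric,

$$C(KK'u,v,w)=C(K'u,Kv,w)=C(u,Kv,K'w)=C(Ku,v,K'w)=C(K'Ku,v,w).\qquad\square$$

## 3 The g-flat models that are e-flat

### 3.1 The classification theorem

By a *Jordan algebra* we mean a linear space $\mathcal J$ of real symmetric matrices that is closed under squaring, or equivalently under $S\circ S'=(SS'+S'S)/2$. It need not contain $I$. It contains the spectral projections of its elements for nonzero eigenvalues, so it is spanned by orthogonal projections.

**Theorem 8.** A g-flat model on $\Omega$ is e-flat if and only if

$$\mathscr A=\{(I+S)g_*+b\mid S\in\mathcal J,\ b\in N\} \tag{4}$$

for some $g_*\in\mathscr G(\Omega)$, some Jordan algebra $\mathcal J$ and some $\mathcal J$-invariant subspace $N\subset\mathbb R^m$.

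Since each $Sg_*$ must be a gradient, the models can be listed explicitly.

**Corollary 9.** A g-flat model on $\Omega$ is e-flat if and only if, after an orthogonal change of coordinates, it is an open subset of a product of models of the three types in Table 1. In the product the blocks of variables are independent and have separate parameters.

Table 1: The three types. On each block $\bar g$ is a fixed gradient representation, $N$ is a linear subspace and $b$ ranges over $N$.

| Type | Gradient maps | Conditions |
|---|---|---|
| Shift | $\bar g+b$ | none |
| Conic | $a\bar g+b$, with $a>0$ | none |
| Normal | $AB(x-\mu)+b$, with $A\in\mathcal J$ positive definite | $\mathcal J$ is a Jordan algebra containing $I$ and preserving $N$; $\mu$ and $B$ are fixed; $B$ is positive definite and commutes with $\mathcal J$ |

The first two types lie in the conic extension of a single density, in the sense of Sei (2006, Section 3.1). Thus conic extension, the normal model and independence account for all examples.

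### 3.2 Extension to non-convex potentials

The idea is to study the maps in $\mathscr A$ whose potentials are not convex. We show that almost every one of them is a reflection of a map whose potential is convex.

We recall some facts on the degree (Fonseca & Gangbo 1995). For a proper, locally Lipschitz map $F:\mathbb R^m\to\mathbb R^m$ and a continuous function $\omega$ of compact support,

$$\int\omega(F(y))\det\nabla F(y)\,dy=\deg F\int\omega(y)\,dy.$$

The degree is invariant under proper homotopy, and a map of nonzero degree is onto. In particular, if $\det\nabla F$ is a.e. equal to a constant $c$, then $\deg F\ne0$ if and only if $c\ne0$.

**Lemma 10.** Let $R:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz with $|R(y)|=|y|$. Assume that its Jacobian matrix $K(y)$ is a.e. diagonalizable, with real eigenvalues that do not depend on $y$, multiplicities included. Then $R$ is linear, symmetric and orthogonal.

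*Proof.* We have $|R(y)-ty|\ge\bigl|1-|t|\bigr|\,|y|$. So the degree of $y\mapsto R(y)-ty$ is constant on each of the three intervals of $\mathbb R\setminus\{\pm1\}$. It vanishes exactly when $t$ is an eigenvalue. Hence all eigenvalues are $\pm1$, and $K^2=I$.

Differentiating $|R|^2=|y|^2$ gives $K^\top R=y$, and so $R=K^\top y$. The function $\rho=y^\top R/2$ therefore satisfies $\nabla\rho=(R+K^\top y)/2=R$. Its distributional Laplacian $\operatorname{tr}K$ is constant, and $|\rho|\le|y|^2/2$. By Weyl's lemma and Liouville's theorem, $\rho$ is a quadratic form. □

**Lemma 11.** Let the model be e-flat. There is a dense set $U\subset\mathscr A$ such that every $g\in U$ can be written as $g=Rg'$, where $g'\in\mathscr A\cap\mathscr G(\Omega)$ and $R$ is a symmetric orthogonal matrix.

*Proof.* We first define the natural parameter on all of $\mathscr A$. For $v\in V$ put $Q_v=|g_0|^2+2g_0^\top v$. By Lemmas 3 and 4 and Corollary 5, each $g\in\mathscr A$ determines a unique $\eta(g)\in V$ with

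$$|g|^2=Q_{\eta(g)}+\text{const}.$$

The map $\eta$ is polynomial, and its differential satisfies $g^\top h=g_0^\top d\eta_g(h)+\text{const}$. By Lemma 3, $d\eta_g$ is invertible whenever $g\in\mathscr G(\Omega)$.

For a basis $(h_a)$ of $V$ we have $\sum_a|h_a|^2=g_0^\top w+\text{const}$ with $w\in V$. Since $|w|\le C(\sum_a|h_a|^2)^{1/2}$, it follows that $|h_a|\le C(1+|g_0|)$. Therefore the convex set

$$\Xi=\{v\in V\mid Q_v\ge c|g_0|^2-C\ \text{ for some }c>0,\ C<\infty\}$$

is open, and $c$ and $C$ can be chosen locally uniformly in $v\in\Xi$.

Suppose that $\eta(g)\in\Xi$ and $D(g)\ne0$. Then $g\circ g_0^{-1}$ is proper and has Jacobian determinant $D(g)$. Hence $g$ is onto. In particular it has a zero, so

$$|g|^2=Q_{\eta(g)}-\min Q_{\eta(g)}. \tag{5}$$

Let $\mathscr A_+$ be the set of $g\in\mathscr A$ such that $\eta(g)\in\Xi$ and the constant eigenvalues of $G_0^{-1}G$ are positive. It is open and contains $g_0$. Its elements are onto and satisfy $G\ge cG_0$ for some $c>0$. Thus $\mathscr A_+\subset\mathscr G(\Omega)$, and $\eta(\mathscr A_+)$ is open.

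We next show that $\eta(\mathscr A_+)=\Xi$. Since $\Xi$ is connected, it suffices to show that $\eta(\mathscr A_+)$ is closed in $\Xi$. Let $g_n\in\mathscr A_+$, $n\ge1$, and $\eta(g_n)\to v\in\Xi$. Every $Q_{\eta(g_n)}$ vanishes at the zero of $g_0$, so the minima in (5) are bounded. Hence, uniformly in $n$,

$$c|g_0|^2-C\le|g_n|^2\le C(1+|g_0|^2).$$

By the upper bound, a subsequence converges to some $g\in\mathscr A$, and $\eta(g)=v$. By the lower bound and (3),

$$1=\int p[g_n]\,dx=D(g_n)\int\phi\bigl(g_n\circ g_0^{-1}(y)\bigr)\,dy\le C'D(g_n).$$

So $D(g)>0$. The eigenvalues of $G_0^{-1}G$ are nonnegative and have product $D(g)$, so $g\in\mathscr A_+$.

Now let $U$ be the set of $g\in\mathscr A$ at which $d\eta_g$ is invertible and $D(g)\ne0$. Its complement is an algebraic set that misses $g_0$, so $U$ is open and dense. For any $g\in\mathscr A$ and $0\le s<1$ we have

$$Q_{s\eta(g)}=(1-s)|g_0|^2+s|g|^2+\text{const},$$

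so $\eta(g)$ lies in the closure of $\Xi$. Since $\eta(U)$ is open and $\Xi$ is open and convex, $\eta(U)\subset\Xi$.

Given $g\in U$, choose $g'\in\mathscr A_+$ with $\eta(g')=\eta(g)$. By (5) we have $|g|=|g'|$, so $R=g\circ(g')^{-1}$ preserves the norm. Its Jacobian matrix $G(G')^{-1}$ is diagonalizable with real eigenvalues. These are constant, by (3) applied to $g'$ and to $(g-tg')/(1-t)$ for $t\neq1$. Lemma 10 completes the proof. □

### 3.3 Proof of the classification

*Proof of Theorem 8.* Assume (4) and put $y=g_*(x)$. Up to terms that depend only on $x$ or only on $g$,

$$\log p[g]=-\tfrac12\,y^\top(2S+S^2)y-y^\top(I+S)b.$$

Here $2S+S^2\in\mathcal J$ and $(I+S)b\in N$. So the order is at most $\dim\mathcal J+\dim N=d$.

Conversely, let the model be e-flat. Fix a point $x_0$ at which all maps in $\mathscr A$ are differentiable with symmetric Jacobian matrices and at which (3) holds. Let $N$ be the space of constant maps in $V$. If $h\in V$ and $H(x_0)=0$, then all eigenvalues of $G_0^{-1}H$ vanish a.e., so $h\in N$. Thus $G(x_0)$ determines $g\in\mathscr A$ modulo $N$.

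Consider the affine space $\mathcal W=\{G(x_0)\mid g\in\mathscr A\}$. For $g=Rg'\in U$, the identity $G(x_0)=RG'(x_0)$ is a polar decomposition. So the matrix absolute value $|G(x_0)|=G'(x_0)$ lies in $\mathcal W$. By density, $\mathcal W$ is closed under the absolute value. Lemma 14 in the Appendix gives

$$\mathcal W=\{(I+S)B\mid S\in\mathcal J\},$$

where $\mathcal J$ is a Jordan algebra and $B$ is positive definite and commutes with $\mathcal J$. Choose $g_*\in\mathscr A$ with $G_*(x_0)=B$.

We now pass from $x_0$ to all points. Let $P\in\mathcal J$ be a projection. Choose $g\in\mathscr A$ with $G(x_0)=(I-2P)B$, and let $g_n=R_ng_n'\in U$ converge to $g$. By continuity of the polar decomposition, $R_n\to I-2P$ and $G_n'(x_0)\to B$. Hence $g_n'\to g_*$ modulo $N$, and $g=(I-2P)g_*+\text{const}$. It follows that

$$Pg_*+b_P\in V\qquad\text{for some }b_P\in\mathbb R^m.$$

Since projections span $\mathcal J$, every $h\in V$ has the form $Sg_*+b$ with $S\in\mathcal J$, and every $S\in\mathcal J$ occurs. In particular $g_0$ is an affine function of $g_*$, so $g_*$ is onto. The eigenvalues of $G_0^{-1}G_*$ are those at $x_0$, which are positive. Thus $g_*\in\mathscr G(\Omega)$.

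It remains to treat the vectors $b$. By Lemma 4 and polarization, $h^\top h'\in\mathcal L$ for all $h,h'\in V$. Hence $g_*^\top V\subset\mathcal L$, and Lemma 3 gives $\mathcal L=\mathbb R+g_*^\top V$ by counting dimensions. For $h=Sg_*+b$ and $h'=S'g_*+b'$ in $V$,

$$h^\top h'=y^\top\{(S\circ S')y+Sb'+S'b\}+b^\top b',\qquad y=g_*(x).$$

Comparing polynomials in $y$, we obtain

$$(S\circ S')g_*+Sb'+S'b\in V.$$

The choice $h'\in N$ shows that $N$ is $\mathcal J$-invariant. The choice $h=h'=Pg_*+b_P$ gives $Pg_*+2Pb_P\in V$, so $(2P-I)b_P\in N$. Multiplying by $2P-I$ gives $b_P\in N$. Hence $Pg_*\in V$, and (4) follows. □

*Proof of Corollary 9.* A product of models in Table 1 has the form (4). Conversely, assume (4). Each $S\in\mathcal J$ commutes with $G_*(x)$, because $SG_*$ is symmetric. In particular $I+S$ is positive definite for the members of $\mathscr G$.

The algebra $\mathcal J$ has an identity element, namely the projection onto the range of $\sum_aS_a^2$ for a basis $(S_a)$. Being a Euclidean Jordan algebra, it is a direct sum of simple ideals $\mathcal J_1,\dots,\mathcal J_r$ (Faraut & Korányi 1994, Proposition III.4.4). Their identities $P_1,\dots,P_r$ are mutually orthogonal projections, and $\mathcal J_i=P_i\mathcal J_iP_i$. Put $P_0=I-\sum_{i\ge1}P_i$ and take orthonormal coordinates adapted to these projections.

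Then $G_*$ is block diagonal, and so is the Jacobian matrix of $g_*^{-1}$ on $\mathbb R^m$. Hence $\Omega$ is a product and $g_*(x)=(\bar g_i(x_i))_i$. Also $N=\bigoplus_iP_iN$. Block $0$ is of shift type, and a block with $\dim\mathcal J_i=1$ is of conic type.

For any other block apply Lemma 7 to $\bar g_i$ and $\mathcal J_i$. The orthogonal complement $E^\perp$ within the block is invariant, and the restrictions of the elements of $\mathcal J_i$ to it commute. If $E^\perp\neq0$, restriction is a nonzero homomorphism, and it is injective by simplicity. But a Jordan algebra of commuting matrices is a direct sum of copies of $\mathbb R$, so it is simple only in dimension one. Thus $E^\perp=0$, the map $\bar g_i$ is affine, and the block is of normal type. □

## 4 Sufficient statistics

We turn to curved exponential families. Isospectrality is now the main source of information, and on the whole space it is enough.

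### 4.1 A Liouville theorem for two Hessians

**Theorem 12.** Let $\psi,f\in C^2(\mathbb R^m)$ have Hessian matrices $G$ and $F$, with $G$ positive definite everywhere. If the eigenvalues of $G(x)^{-1}F(x)$ do not depend on $x$, then $\nabla f=M\nabla\psi+b$ for a constant matrix $M$ and a constant vector $b$.

No growth condition is imposed. We collapse the directions of an extreme eigenvalue and then take a trace, as in Cartan's argument for isoparametric hypersurfaces (see Ge & Ma 2012). The first step is the convex case of the cylinder theorem of Hartman & Nirenberg (1959), and we include its short proof.

*Proof.* We use induction on $m$. Subtract $\lambda\psi$ from $f$, where $\lambda$ is the least eigenvalue. Then $f$ is convex and $F$ has constant rank $r<m$. If $r=0$ we are done, and this covers $m=1$.

The range of $\nabla f$ lies between the convex set $\operatorname{dom}f^*$ and its relative interior (Rockafellar 1970, Theorems 23.4 and 23.5). After subtracting a linear function and rotating, we may assume that its affine hull is $\{0\}\times\mathbb R^{r'}$. Write $x=(u,z)$ accordingly, so that $f=f(z)$. The range of $\nabla_zf$ has interior points in $\mathbb R^{r'}$, so $F_{zz}$ is nonsingular somewhere by Sard's theorem. Hence $r'=r$, and $F_{zz}$ is positive definite everywhere.

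For each $z$, the map $u\mapsto\nabla_u\psi(u,z)$ is a diffeomorphism onto the interior $Y$ of the domain of the conjugate of $\psi(\cdot,z)$. The open convex set $Y$ is determined by the recession function of $\psi(\cdot,z)$, which does not depend on $z$ (Rockafellar 1970, Theorems 26.5, 13.3 and 8.5). For $q\in Y$ put

$$\psi_q(z)=\min_u\{\psi(u,z)-q^\top u\}.$$

This is concave in $q$. The minimizer $u(q,z)$ is of class $C^1$, and $\nabla\psi_q(z)=\nabla_z\psi(u(q,z),z)$. So $\psi_q$ is of class $C^2$, with Hessian

$$\Sigma_q=G_{zz}-G_{zu}G_{uu}^{-1}G_{uz}.$$

The $zz$ block of $G^{-1}$ is $\Sigma_q^{-1}$. Hence $G^{-1}F$ is block triangular with diagonal blocks $0$ and $\Sigma_q^{-1}F_{zz}$. The eigenvalues of $F_{zz}^{-1}\Sigma_q$ therefore depend on neither $q$ nor $z$. The induction hypothesis, applied to the pair $(f,\psi_q)$ on $\mathbb R^r$, gives

$$\nabla\psi_q(z)=M_q\nabla_zf(z)+b_q. \tag{6}$$

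Here $M_q=\Sigma_qF_{zz}^{-1}$ is invertible and its eigenvalues do not depend on $q$. Both $M_q$ and $b_q$ are continuous in $q$. Any linear combination of the $M_q$ is a symmetric matrix times $F_{zz}^{-1}$, so it is diagonalizable with real eigenvalues.

Let $\bar q$ be the midpoint of $q,q'\in Y$. By concavity, the function $\chi=2\psi_{\bar q}-\psi_q-\psi_{q'}$ is nonnegative. Its Hessian is $KF_{zz}$, where $K=2M_{\bar q}-M_q-M_{q'}$ has trace zero. If $K\ne0$, there are $w\ne0$ and $\alpha>0$ with $w^\top K=-\alpha w^\top$. Then $w^\top KF_{zz}w<0$ at every point. So $\chi$ is strictly concave on the line $\mathbb Rw$, which contradicts $\chi\ge0$.

Thus $K=0$. The function $\chi$ is then affine and nonnegative, hence constant, and so $2b_{\bar q}=b_q+b_{q'}$. Therefore $b_q$ is affine in $q$. Moreover $K=0$ gives

$$\tfrac12\operatorname{tr}\bigl[(M_q-M_{q'})^2\bigr]=\operatorname{tr}M_q^2+\operatorname{tr}M_{q'}^2-2\operatorname{tr}M_{\bar q}^2=0,$$

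so $M_q$ does not depend on $q$. Substituting $q=\nabla_u\psi(u,z)$ in (6) and solving for $\nabla_zf$ expresses $\nabla_zf$ as an affine function of $\nabla\psi$. Since $\nabla_uf=0$, the proof is complete. □

### 4.2 Models of finite order

The densities of a smooth model are continuous and positive. We call a statistic $T$ of an i.i.d. sample *sufficient* if any two samples with the same value of $T$ have proportional likelihood functions. This is the factorization criterion, required at every point.

**Theorem 13.** For a smooth g-flat model on $\Omega=\mathbb R^m$, the following are equivalent.

(a) For some $n$, a sample of size $n$ has a continuous sufficient statistic with values in $\mathbb R^k$, where $k<n$.

(b) The order is finite.

(c) The vector $g_0(X)$ is normal under every member of the model.

(d) There are an invertible linear map $x\mapsto(z_0,z_1,\dots,z_r)$ and fixed convex functions $\varphi_1,\dots,\varphi_r$ such that every member has a potential of the form

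$$\psi(x)=\tfrac12z_0^\top Az_0+\sum_{i=1}^ra_i\varphi_i(z_i)+b^\top x. \tag{7}$$

Here the $z_i$ are vectors, either of the first two terms may be absent, and only $A$, $a_i$ and $b$ depend on the member.

*Proof.* Assume (d). Each $A$ is invertible and each $a_i$ is nonzero, so every $g\in\mathscr G$ is an invertible affine function of $g_0$. This gives (c). Under (c), the elements of $\mathcal L$ are polynomials of degree at most two in $g_0(x)$, which gives (b). Under (b) we can take the $t_a$ continuous. Then $(\sum_it_a(x_i))_a$ is sufficient for every $n$, which gives (a).

Now assume (a). We first prove that the model is isospectral. Otherwise, for some $h\in V$, one of the continuous functions $\mu_j$ takes infinitely many nonzero values. For each such value $c$ choose a boundary point $x_c$ of $\{\mu_j=c\}$. We can select $c_1,\dots,c_n$ so that $c_i$ is not an eigenvalue at $x_{c_l}$ for $l\ne i$. Indeed, among $L$ values at most $mL$ ordered pairs violate this condition, so for large $L$ a random $n$-subset contains no such pair with positive probability.

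Take $\epsilon>0$ so small that $[c_i-2\epsilon,c_i+2\epsilon]$ contains neither $0$ nor any eigenvalue at the $n$ chosen points other than $c_i$. Let $I_i$ be a segment from $x_{c_i}$ to a point where $\mu_j\ne c_i$, so short that every eigenvalue moves by less than $\epsilon$ along it.

Consider samples $(x_1,\dots,x_n)$ in the cube $I_1\times\dots\times I_n$. By (2), the value of $T$ determines the pooled nonzero eigenvalues of all the observations, with multiplicities. Those within $\epsilon$ of $c_i$ come from $x_i$, and their indices form a fixed set containing $j$. So $T$ determines $\mu_j(x_i)$. Hence $T$ maps opposite faces of the cube to disjoint compact sets.

Cover the image of the cube by finitely many small closed sets, no point lying in more than $k+1$ of them. Their preimages cover the cube, and none meets two opposite faces. By Lebesgue's covering theorem (Hurewicz & Wallman 1941, Chapter IV), some $n+1$ sets of such a cover have a common point. Thus $k\ge n$, contrary to (a).

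So the model is isospectral. By Theorem 12, the matrix $K_h=G_0^{-1}H$ is constant for each $h\in V$. It is self-adjoint for every inner product $G_0(x)$. Let $E$ be the space of Lemma 7 for $g_0$. Its $G_0(x)$-orthogonal complement $E'$ does not depend on $x$, by the definition of $E$. Both spaces are invariant under the $K_h$. By Lemma 7, the commutators of the $K_h$ map $E'$ into $E\cap E'=0$.

Hence $E'$ is a direct sum of joint eigenspaces $E_1,\dots,E_r$, and these are $G_0(x)$-orthogonal for every $x$. In coordinates adapted to $E\oplus E_1\oplus\dots\oplus E_r$, the Hessian of the potential of $g_0$ is block diagonal and its first block is constant. So this potential has the form (7) with $a_i=1$. The form $H=G_0K_h$ is also block diagonal. Its first block is constant, and its other blocks are constant multiples of those of $G_0$. This proves (d). □

### 4.3 Examples

The first two examples apply Theorem 13, and the next two show that its assumptions are needed. The last one concerns the statistical curvature.

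**Example 1** (Three-dimensional interaction). By (c), a smooth model of finite order on $\mathbb R^m$ that contains one normal distribution contains only normal distributions. Consider the model

$$\psi(x)=\tfrac12x^\top Ax+\theta\sum_{\lambda=1}^4\arctan(e_\lambda^\top x)$$

of Sei (2006, Section 3.3). It is normal exactly when $\theta=0$. So every continuous sufficient statistic of a sample of size $n$ has dimension at least $n$. □

**Example 2** (Oblique ridge functions). Let $e_1,\dots,e_m$ be a basis and let each $\varphi_i'$ be an increasing diffeomorphism of $\mathbb R$. Put $\psi=\sum_ia_i\varphi_i(e_i^\top x)$ with $a_i>0$, and $y_i=\varphi_i'(e_i^\top x)$. The model is isospectral and $|g|^2=\sum_{i,j}a_ia_j(e_i^\top e_j)y_iy_j$. Its order is $m$ plus the number of non-orthogonal pairs in the basis. So it is e-flat exactly when the basis is orthogonal. □

**Example 3** (Half-plane). On $\Omega=\{x\in\mathbb R^2\mid x_2>0\}$ let

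$$\psi=\alpha\frac{x_1^2}{2x_2}+\beta(x_2\log x_2-x_2),\qquad\alpha,\beta>0.$$

With $v=x_1/x_2$ and $w=\log x_2$ we have $g=(\alpha v,\ \beta w-\alpha v^2/2)$ and $\det G=\alpha\beta/x_2^2$. The model is smooth and has order $3$, with statistics $v^2+v^4/4$, $v^2w$ and $w^2$. Let $g_0$ correspond to $\alpha=\beta=1$ and put $y=g_0(x)$. Then $g=(\alpha y_1,\ \beta y_2+(\beta-\alpha)y_1^2/2)$, so $g_0(X)$ is not normal when $\alpha\ne\beta$. Thus Theorems 12 and 13 fail on a half-plane, although Theorem 8 holds there. □

**Example 4** (Diode model). Let $v=(x_1-x_2)/\sqrt2$, $v_+=\max(v,0)$ and $\psi=|x|^2/2+\theta v_+^2$ with $\theta>-1/2$. This is the model through the normal and diode densities in Sei (2006, Example 5). Its order is $2$, with statistics $v_+^2$ and $\mathbb I_{\{v>0\}}$, and it has both normal and non-normal members. So Theorem 13 fails for maps that are only Lipschitz. □

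**Example 5** (Small curvature). Let $\ell$ be the log-likelihood of a one-parameter model and $J$ its Fisher information. The statistical curvature $\gamma(\theta)$ is $J^{-2}$ times the squared $L^2$ distance from $\partial_\theta^2\ell$ to the span of $1$ and $\partial_\theta\ell$. Take $m=1$ and $g=x+\theta h(x)$ with $|\theta|<1/2$. With $\sigma=h'/(1+\theta h')$ we have

$$\partial_\theta\ell=\sigma-gh,\qquad\partial_\theta^2\ell=-\sigma^2-h^2.$$

For $h=\sin x$ we get $\partial_\theta^2\ell=-1$ at $\theta=0$, so $\gamma(0)=0$.

Next let $h$ be a smoothed sawtooth with $|h|\le\epsilon$ and $|h'|\le1$, such that $|h'|=1$ outside a set of Lebesgue measure $\epsilon$. The terms $gh$ and $h^2$ are $O(\epsilon)$ in $L^2$. Outside an event of probability $O(\epsilon)$, the bounded variable $\sigma$ takes two values, so there $\sigma^2$ is an affine function of $\sigma$. Also $J=\mathrm E[\sigma^2+h^2]\ge4/9-O(\epsilon)$. Hence $\sup_\theta\gamma(\theta)\to0$ as $\epsilon\to0$.

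All these models have infinite order, by Example 1. So neither zero curvature at one point nor uniformly small curvature implies finite order. □

## 5 Discussion

We classified the e-flat models with an affine, locally bi-Lipschitz gradient representation on an open convex set. We also classified the smooth g-flat models of finite order on $\mathbb R^m$. In both cases one fixed transformation makes the whole model normal. Within these classes, a g-flat model that joins a normal distribution to a non-normal one is never an exponential family.

Three problems remain. Models of finite order on proper convex domains are not classified, and Example 3 shows that they form a larger class. We have treated only the normal reference density. Finally, Example 5 raises the question of which exponential families are limits of g-flat models as statistical experiments.

## A Matrix spaces closed under the absolute value

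For a symmetric matrix $A$ put $|A|=(A^2)^{1/2}$ and $A_\pm=(|A|\pm A)/2$. If $A$ is invertible, put $\operatorname{sgn}A=A|A|^{-1}$. The following lemma is close to known descriptions of the ranges of positive projections (Effros & Størmer 1979). We give a direct proof.

**Lemma 14.** Let $\mathcal W$ be an affine space of symmetric matrices that contains a positive definite matrix and is closed under $A\mapsto|A|$. Then $\mathcal W=\{(I+S)B\mid S\in\mathcal J\}$ for a Jordan algebra $\mathcal J$ and a positive definite matrix $B$ that commutes with $\mathcal J$.

*Proof.* First let $\mathcal W$ be a linear space. Let $A\in\mathcal W$ be invertible, with positive and negative spectral projections $P$ and $P'$. Let $X\in\mathcal W$ be positive definite.

For small $s>0$, the matrix $A_+-sX$ has $\operatorname{rank}P$ eigenvalues near the positive eigenvalues of $A$, and it is negative definite on the range of $P'$. So its negative spectral projection $P_s'$ is the spectral projection of its eigenvalues near $0$, and $P_s'=P'+O(s)$. Since $A_+P'=0$,

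$$(A_+-sX)_-=-P_s'(A_+-sX)P_s'=sP'XP'+O(s^2).$$

Hence $P'XP'\in\mathcal W$. Using $-A$ gives $PXP\in\mathcal W$. Therefore

$$(\operatorname{sgn}A)X(\operatorname{sgn}A)=2PXP+2P'XP'-X\in\mathcal W.$$

The positive definite elements span $\mathcal W$. So $\operatorname{sgn}A$ belongs to the compact group $\Gamma$ of orthogonal matrices $O$ with $O\mathcal WO^\top=\mathcal W$. Averaging $OXO^\top$ over $\Gamma$ gives a positive definite $B\in\mathcal W$ that commutes with $\Gamma$.

Now take any $A\in\mathcal W$, put $S=B^{-1/2}AB^{-1/2}$, and let $t$ not be an eigenvalue of $S$. The matrix $R=\operatorname{sgn}(A-tB)$ commutes with $B$. So

$$R(S-tI)=B^{-1/2}|A-tB|B^{-1/2}$$

is positive definite, which means that $R=\operatorname{sgn}(S-tI)$. Varying $t$, we see that $B$ commutes with all spectral projections of $S$, and hence with $A$.

Thus $\mathcal J=B^{-1}\mathcal W$ consists of symmetric matrices, contains $I$ and is closed under the absolute value. On the finite spectrum of $S\in\mathcal J$, the function $\lambda^2$ is a linear combination of $1$, $\lambda$ and functions $|\lambda-t|$. So $S^2\in\mathcal J$, and the linear case is proved.

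In general, let $\widetilde{\mathcal W}$ be the linear span of the matrices $\operatorname{diag}(A,1)$ with $A\in\mathcal W$. It contains the absolute values of their multiples. These multiples are dense in $\widetilde{\mathcal W}$, so it is closed under the absolute value. The linear case gives a matrix $\widetilde B$, which we scale to the form $\operatorname{diag}(B,1)$, so that $B\in\mathcal W$. Then $\mathcal J=\{S\mid\operatorname{diag}(S,0)\in\widetilde B^{-1}\widetilde{\mathcal W}\}$ has the required properties. □
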